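\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\ALG}{\mathcal{B}}
\newcommand{\OPT}{\mathcal{A}}
\newcommand{\HED}{\mathcal{H}}
\newcommand{\UNI}{\mathcal{U}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\BAL}{\mathrm{BAL}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Buy-and-Hold Strategies for\\ Bounded Daily Returns in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the buy-and-hold trading problem of Chen, Kao, Lyuu, and Wong, an investor irrevocably converts cash into a security over a known horizon, and each daily return lies in a known interval. We solve the problem exactly when an adversary chooses the returns but they arrive in random order. For every horizon and all return bounds, the optimal ratio of the expected offline accumulation to the expected online accumulation is the price of a lookback option in the binomial model. The same number is the optimal ratio for i.i.d.\ returns with a least favorable distribution, known or unknown, and for adversarial order when selling is allowed. The optimal algorithm is the hedge of the option, applied to the past returns read backwards. We extend the solution to symmetric submodular norms as benchmarks, and to cash streams whose independent random end has a known nondecreasing hazard rate. Finally, as the return bounds shrink and the realized variance stays bounded, an algorithm that knows neither drift nor volatility attains in random order the Black--Scholes lookback price at the realized variance, which is best possible.
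\end{abstract}

\section{Introduction}\label{sec:intro}

In the {\it buy-and-hold trading problem} \cite{CKLW}, an investor has one dollar to spend on a security during days $0,1,\ldots,n$, where $n\ge1$. On day $j$ she sees the {\it exchange rate} $e_j$, which is the number of shares that a dollar buys, and she spends some of her cash. She may never sell, and she must have spent everything by day $n$. Her {\it accumulation} is the number of shares she then owns. We normalize $e_0=1$ and call $x_j=e_j/e_{j-1}$ a {\it daily return}. In the {\it bounded daily return model}, every $x_j$ lies in $[1/\beta,\alpha]$, and the investor knows $n$ and $\alpha,\beta>1$.

Write $\ALG(\vec x)$ for the (expected) accumulation of an online algorithm $\ALG$ on $\vec x=(x_1,\ldots,x_n)$. The optimal offline algorithm accumulates $\OPT(\vec x)=\max_j e_j$. Chen, Kao, Lyuu, and Wong \cite{CKLW} minimized the worst case of $\OPT(\vec x)/\ALG(\vec x)$ over {\it static} algorithms, whose purchases do not depend on the rates. The minimum is attained by their {\it balanced strategy} $\BAL$. For our horizon of $n+1$ days it equals
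\begin{equation}\label{eq:bal}
1+n\,\frac{(\alpha-1)(\beta-1)}{\alpha\beta-1}.
\end{equation}
They ended by pointing out that worst-case analysis is too pessimistic, that the average-case analysis used in finance leans too heavily on its model, and that the two ought to be combined. They also asked about returns with a known distribution and about cash streams with an uncertain end.

We combine the two approaches through the {\it random-order model}. The adversary chooses the $n$ daily returns, which are then presented in the order given by a uniformly random permutation $\pi$. An algorithm $\ALG$ is {\it $\rho$-competitive in random order} if
\begin{equation}\label{eq:def}
\E_\pi\,\OPT(\vec x_\pi)\le\rho\;\E_\pi\,\ALG(\vec x_\pi)
\qquad\text{for all }\vec x\in[1/\beta,\alpha]^n .
\end{equation}
The adversary thus controls the trend, the volatility, and the whole empirical distribution of the returns, and the investor is told none of them. Since $e_n$ does not depend on $\pi$, it makes no difference in \eqref{eq:def} whether accumulations are counted in shares or in final dollar value. Condition \eqref{eq:def} is equivalent to $\E\,\OPT\le\rho\,\E\,\ALG$ for every exchangeable distribution of the returns. In particular, it covers all i.i.d.\ models within the bounds at once.

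Let $\xi_1,\xi_2,\ldots$ be independent, with
\begin{equation}\label{eq:xi}
\Pr(\xi_i=\alpha)=p=\frac{\beta-1}{\alpha\beta-1},\qquad \Pr(\xi_i=1/\beta)=1-p,
\end{equation}
so that $\E\,\xi_i=1$. Put
\begin{equation}\label{eq:r}
q_j=\xi_1\cdots\xi_j,\qquad Z_k=\max_{0\le j\le k}q_j,\qquad r_k=\E\,Z_k .
\end{equation}
In the binomial model of Cox, Ross, and Rubinstein \cite{CRR} with zero interest, $r_n$ is the price of the {\it lookback option} that pays the maximum rate.

We prove that for all $n$, $\alpha$, and $\beta$, the smallest competitive ratio in random order is exactly $r_n$ (Theorem~\ref{thm:main}). The minimum is over all online algorithms, static or dynamic, deterministic or randomized. The number $r_n$ is also the optimal ratio of an investor who faces i.i.d.\ returns with a least favorable distribution and is told that distribution. It is likewise the optimal ratio of an investor who faces adversarial order but may sell. Thus a random order is worth exactly as much as the right to undo purchases.

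Our optimal algorithm, the {\it reversed hedge}, is deterministic. The cash it keeps depends only on the number of days left and the highest share price so far. With $\delta=\frac12\ln(\alpha\beta)$, its ratio satisfies
\[
r_n\le1+\delta\sqrt n+\delta^2n/2 .
\]
For $\alpha=\beta$ near $1$, the ratio \eqref{eq:bal} is about $1+\delta n/2$, and shuffling the returns does not improve the ratio of $\BAL$. For $250$ trading days under the Taipei bounds used in \cite{CKLW}, the random-order ratios of dollar averaging and $\BAL$ are about $17.5$ and $9.7$, while that of the reversed hedge is below $2.72$.

The method gives three further results. First, the exact solution persists when the best rate is replaced by any symmetric submodular norm of the rates, such as the average of the $k$ best (Theorem~\ref{thm:general}). Second, suppose that cash arrives in a stream and that trading ends on an independent random day $T$ with a known nondecreasing hazard rate. Then the optimal ratio over all streams is $\E\,r_T$. For geometric $T$ this is the optimal ratio for each individual stream (Theorem~\ref{thm:stream}). Third, a market may be much calmer than its bounds allow. For $\alpha=\beta\to1$ and bounded realized variance $V=\sum_j\ln^2x_j$, we give an algorithm that does not know $V$ and whose ratio is asymptotically at most the Black--Scholes lookback price for variance $V$. No smaller function of $V$ is possible (Theorem~\ref{thm:variance}).

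Previously, El-Yaniv {\it et al.} \cite{EFKT} solved one-way trading with global bounds on the rates. Bounds on consecutive rates were studied after \cite{CKLW} by Zhang {\it et al.} \cite{ZXZD} for one-way trading, and by Fung \cite{Fung} and Schroeder {\it et al.} \cite{SKS} for two-way trading, all in adversarial order. Correa {\it et al.} \cite{Trading} consider trading in random order, but they shuffle the prices themselves. Closer to our model, Dumitrescu and Sagdeev \cite{DS} stop the partial sums of a shuffled multiset that is known to sum to zero, and Kleer {\it et al.} \cite{KLN} prove prophet inequalities for the positive part of a random walk, given sample paths. Selling near the maximum of a process with a known law is treated in \cite{SXZ,dTP,Allaart}. We know of no earlier determination of the optimal ratio for shuffled returns or for i.i.d.\ returns with an unknown distribution in the bounded daily return model.

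Several of our ingredients are classical. Competitive trading has been tied to option prices by Ordentlich and Cover \cite{OC}, DeMarzo {\it et al.} \cite{DKM}, and Abernethy {\it et al.} \cite{AFW}, and to lookback options in particular by Lorenz {\it et al.} \cite{LPS} and Dawid {\it et al.} \cite{Dawid}. It is known that the binomial price suffices to hedge a convex payoff when returns lie in an interval \cite{Rusch,Interval}. Martingales are standard extremal examples for prophet inequalities \cite{HK}. Reversing the increments is the duality principle for random walks \cite[Ch.~XII]{Feller}, which is used for stopping problems in \cite{Allaart}. The new step is that reversal turns the lookback hedge, which both buys and sells, into an algorithm that only buys and has the same expected accumulation.

Section~\ref{sec:general} proves this for general benchmarks. Section~\ref{sec:optimal} derives the reversed hedge, evaluates its ratio, and compares it with other strategies. Section~\ref{sec:stream} treats cash streams, and \S\ref{sec:variance} treats unknown volatility. Section~\ref{sec:open} lists open problems.

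\section{General analysis of trading in random order}\label{sec:general}

We describe an online algorithm by its {\it balances} $c_j=c_j(x_1,\ldots,x_j)$ for $0\le j<n$, where $c_j$ is the cash left at the end of day $j$. Balances are bounded Borel functions. With $c_{-1}=1$ and $c_n=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\ALG(\vec x)=\sum_{j=0}^n(c_{j-1}-c_j)\,e_j=1+\sum_{j=0}^{n-1}c_j\,(e_{j+1}-e_j).
\end{equation}
A {\it buy-and-hold} algorithm satisfies $1\ge c_0\ge\cdots\ge c_{n-1}\ge0$ on every input. A {\it two-way} algorithm has no such restriction.

By \eqref{eq:parts}, a randomized algorithm has the same expected accumulation as the deterministic algorithm formed from its expected balances. Conversely, as in \cite{EFKT}, a buy-and-hold algorithm can be run with a single purchase. One draws $u$ uniformly from $(0,1]$ and spends everything on the first day $\tau$ with $c_\tau<u$, so that $\Pr(\tau>j\mid\vec x)=c_j$.

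A {\it benchmark} is a nonzero function $\Phi:[0,\infty)^{n+1}\to[0,\infty)$ that is symmetric, nondecreasing, convex, positively homogeneous of degree one, and {\it submodular}. The last condition means that for every split of the coordinates into two groups and all $y'\ge y$, the difference $\Phi(y',z)-\Phi(y,z)$ is nonincreasing in $z$. The maximum is a benchmark, as are the $\ell_s$ norms for $s\ge1$. So is the average of the $k$ largest coordinates, whose submodularity is seen by writing it as $\frac1k\int_0^\infty\min\{k,\#\{j:e_j>t\}\}\,dt$.

In this section we fix a benchmark $\Phi$ and measure competitiveness with $\Phi(\vec e)=\Phi(e_0,\ldots,e_n)$ in place of $\OPT(\vec x)$. Let $\vec q_k=(q_0,\ldots,q_k)$ and $r_\Phi=\E\,\Phi(\vec q_n)>0$.

\begin{lemma}\label{lem:lower}
If the returns are $\xi_1,\ldots,\xi_n$, then every two-way algorithm has expected accumulation $1$, and the benchmark has expectation $r_\Phi$.
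\end{lemma}
\begin{proof}
Each term $c_je_j(\xi_{j+1}-1)$ of the last sum in \eqref{eq:parts} has mean zero.
\end{proof}

For nonnegative vectors $y$ and $z$ with $n+1$ coordinates in total, let
\[
d(y;z)=\frac{\Phi(y,\alpha z)-\Phi(y,z/\beta)}{\alpha-1/\beta}.
\]
For $-1\le j<n$ and a vector $y$ with $j+1$ coordinates, let $D_j(y)=\E\,d(y;\vec q_{n-j-1})$. The function $D_j$ is symmetric, and $D_{-1}=r_\Phi$ by homogeneity. The {\it hedge} $\HED$ is the two-way algorithm with balances
\[
c_j=\frac1{r_\Phi}\,D_j\Bigl(\frac{e_0}{e_j},\frac{e_1}{e_j},\ldots,\frac{e_j}{e_j}\Bigr).
\]
The next lemma is the known hedging argument for convex payoffs \cite{CRR,Rusch}. We include its proof.

\begin{lemma}\label{lem:hedge}
For every $\vec x\in[1/\beta,\alpha]^n$, we have $\Phi(\vec e)\le r_\Phi\,\HED(\vec x)$. Equality holds if $\vec x\in\{1/\beta,\alpha\}^n$.
\end{lemma}
\begin{proof}
Fix $\vec x$ and let $F_j=\E\,\Phi(e_0,\ldots,e_{j-1},e_j\vec q_{n-j})$. Then $F_0=r_\Phi$ and $F_n=\Phi(\vec e)$. For $j<n$, consider the convex function
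\[
\psi(t)=\E\,\Phi(e_0,\ldots,e_j,\;t\,e_j\vec q_{n-j-1}),
\]
which satisfies $\psi(x_{j+1})=F_{j+1}$. By homogeneity, its chord over $[1/\beta,\alpha]$ has slope $r_\Phi c_je_j$. At $t=1$ the chord has height $p\,\psi(\alpha)+(1-p)\,\psi(1/\beta)=F_j$. Hence
\[
F_{j+1}\le F_j+r_\Phi c_je_j(x_{j+1}-1)=F_j+r_\Phi c_j(e_{j+1}-e_j),
\]
with equality if $x_{j+1}$ is an endpoint. Sum over $j$ and use \eqref{eq:parts}.
\end{proof}

The hedge is not a buy-and-hold algorithm in general. For the maximum, it spends its cash as the rate falls away from its record, and it must recover cash when the rate climbs back. The next two lemmas remove this obstacle.

The {\it reversal} of an algorithm $\ALG$ with balances $c_j$ is the online algorithm $\ALG^\rev$ with balances
\[
c_j^\rev(x_1,\ldots,x_j)=c_j(x_j,\ldots,x_1).
\]
Note that a different permutation is used on each day, so $\ALG^\rev$ does not simulate $\ALG$ on any one input.

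\begin{lemma}\label{lem:reverse}
If the returns are exchangeable, then $\E\,\ALG^\rev=\E\,\ALG$ for every two-way algorithm $\ALG$.
\end{lemma}
\begin{proof}
The $j$-th term of the last sum in \eqref{eq:parts} is $c_j(x_1,\ldots,x_j)\,x_1\cdots x_j\,(x_{j+1}-1)$. Reversing the first $j$ returns preserves the distribution of $\vec x$ and the factor $x_1\cdots x_j(x_{j+1}-1)$, and it changes $c_j$ into $c_j^\rev$. So the two sums agree in expectation term by term.
\end{proof}

\begin{lemma}\label{lem:monotone}
\leavevmode
\begin{enumerate}
\item The function $d(y;z)$ is nonnegative, nonincreasing in $y$, and nondecreasing in $z$.
\item For $-1\le j\le n-2$ and $w\ge0$, we have $D_{j+1}(y,w)\le D_j(y)$.
\item $\HED^\rev$ is a buy-and-hold algorithm. Its balances are $D_j(1/e_0,\ldots,1/e_j)/r_\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1. Since $\alpha z\ge z/\beta$, the first two claims follow from the monotonicity and the submodularity of $\Phi$, respectively. By homogeneity, $\Phi(y,\alpha z)=\alpha\Phi(y/\alpha,z)$ and $\Phi(y,z/\beta)=\Phi(\beta y,z)/\beta$. Therefore
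\[
d(y;z)=\Phi(y/\alpha,z)-\frac{\Phi(\beta y,z)-\Phi(y/\alpha,z)}{\alpha\beta-1}.
\]
The first term is nondecreasing in $z$, and the fraction is nonincreasing in $z$ by submodularity.

Statement 2. Let $k=n-j-1\ge1$. By Statement 1 and the symmetry of $\Phi$,
\[
d\bigl((y,w);\vec q_{k-1}\bigr)\le d\bigl((y,0);\vec q_{k-1}\bigr)
=d\bigl(y;(\vec q_{k-1},0)\bigr)\le d(y;\vec q_k).
\]
Now take expectations.

Statement 3. The returns $x_j,\ldots,x_1$ produce the rates $e_i'=e_j/e_{j-i}$ for $0\le i\le j$, and $e'_i/e'_j=1/e_{j-i}$. Since $D_j$ is symmetric, the balances are as stated. From one day to the next, the argument $(1/e_0,\ldots,1/e_j)$ gains one coordinate and is otherwise unchanged. By Statement 2, the balances are therefore nonincreasing and at most $D_{-1}/r_\Phi=1$. They are nonnegative by Statement 1.
\end{proof}

The next theorem combines these lemmas.

\begin{theorem}\label{thm:general}
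Let $\Phi$ be a benchmark.
\begin{enumerate}
\item $\HED^\rev$ is a deterministic buy-and-hold algorithm, and $\E\,\Phi(\vec e)\le r_\Phi\,\E\,\HED^\rev$ for every exchangeable distribution on $[1/\beta,\alpha]^n$. Equality holds if the distribution is supported on $\{1/\beta,\alpha\}^n$.
\item In each of the following settings, with returns in $[1/\beta,\alpha]$, the smallest competitive ratio of a deterministic or randomized algorithm is $r_\Phi$:
\begin{enumerate}
\item buy-and-hold trading in random order;
\item buy-and-hold trading with i.i.d.\ returns, whose distribution the adversary chooses and conceals;
\item buy-and-hold trading with i.i.d.\ returns, whose distribution the adversary chooses and announces;
\item two-way trading with the returns and their order chosen by the adversary.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 follows from Lemmas~\ref{lem:hedge}, \ref{lem:reverse}, and \ref{lem:monotone}(3).

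Statement 2. The upper bound comes from Statement 1 in settings (a)--(c), and from Lemma~\ref{lem:hedge} in setting (d). In each setting, a ratio $\rho$ yields an algorithm $\ALG$ with $\E\,\Phi(\vec e)\le\rho\,\E\,\ALG$ for the returns $\xi_1,\ldots,\xi_n$. This is immediate in (b) and (c), and follows by averaging over inputs in (a) and (d). By Lemma~\ref{lem:lower}, $\rho\ge r_\Phi$.
\end{proof}

\section{Optimal buy-and-hold algorithms}\label{sec:optimal}

We now specialize \S\ref{sec:general} to the benchmark $\Phi(\vec e)=\max_je_j$, for which $r_\Phi=r_n$.

\subsection{Notations}

The share price on day $j$ is $1/e_j$. Let $P_j=\max_{0\le i\le j}1/e_i$ be the highest share price through day $j$. For $k\ge1$ and $y\ge1$, let
\[
\Delta_k(y)=\frac{\E\bigl[\max\{y,\alpha Z_{k-1}\}-\max\{y,Z_{k-1}/\beta\}\bigr]}{\alpha-1/\beta}.
\]
The quantity in brackets is nonincreasing in $y$, nondecreasing in $Z_{k-1}$, and at most $(\alpha-1/\beta)Z_{k-1}$. Hence
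\begin{equation}\label{eq:delta}
\Delta_k(y)\text{ is nonincreasing in }y\text{ and nondecreasing in }k,
\qquad 0\le\Delta_k(y)\le r_{k-1}.
\end{equation}

\subsection{Deriving the reversed hedge}

The {\it reversed hedge} $\REV_n$ is the following algorithm.
\begin{quote}
On day $j<n$, spend just enough to leave $\Delta_{n-j}(P_j)/r_n$ dollars. On day $n$, spend the rest.
\end{quote}
The variable $Z_k$ takes $O(k^2)$ values and is distributed as $\max\{1,\xi Z_{k-1}\}$, where $\xi$ is an independent copy of $\xi_1$. So the whole algorithm needs $O(n^3)$ arithmetic operations.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\alpha,\beta>1$.
\begin{enumerate}
\item $\REV_n$ is a buy-and-hold algorithm, and it is $r_n$-competitive in random order.
\item No online algorithm has a smaller ratio. Moreover, $r_n$ is the optimal ratio in all four settings of Theorem~\ref{thm:general}(2).
\item For every $\vec x\in\{1/\beta,\alpha\}^n$, we have $\E_\pi\,\OPT(\vec x_\pi)=r_n\,\E_\pi\,\REV_n(\vec x_\pi)$.
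\end{enumerate}
\end{theorem}
\begin{proof}
For the maximum, $D_j(1/e_0,\ldots,1/e_j)=\Delta_{n-j}(P_j)$. Thus $\REV_n=\HED^\rev$ by Lemma~\ref{lem:monotone}(3), and Theorem~\ref{thm:general} applies.
\end{proof}

For example, let $\alpha=\beta=2$ and $n=3$. Then $r_3=\frac{16}9$, $\Delta_3(1)=\frac{12}9$, $\Delta_2(1)=\frac{10}9$, $\Delta_2(2)=\frac49$, $\Delta_1(1)=\frac69$, and $\Delta_1(2)=0$. On the returns $(2,2,\frac12)$, $(2,\frac12,2)$, and $(\frac12,2,2)$, the reversed hedge accumulates $\frac94$, $\frac32$, and $\frac34$, while $\OPT$ accumulates $4$, $2$, and $2$. The totals are $\frac92$ and $8$, and their ratio is $\frac{16}9$. The third input shows that the guarantee need not hold for a fixed order.

The same argument has an additive form, which applies to an investor with logarithmic utility who makes one purchase.

\begin{corollary}\label{cor:additive}
Let $a,b>0$. Let $\Lambda_k$ be the maximum, over times $0,\ldots,k$, of the mean-zero random walk with steps in $\{-b,a\}$. There is a single randomized stopping rule $\tau\le n$ such that for every exchangeable $(s_1,\ldots,s_n)\in[-b,a]^n$ with partial sums $S_j$,
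\[
\E\max_{0\le j\le n}S_j-\E\,S_\tau\le\E\,\Lambda_n .
\]
The constant $\E\,\Lambda_n$ is best possible, even for rules that know the distribution.
\end{corollary}
\begin{proof}
Let $\Gamma_k(y)$ be the slope of the chord of the convex function $t\mapsto\E\max\{y,t+\Lambda_{k-1}\}$ over $[-b,a]$. It lies in $[0,1]$, is nonincreasing in $y$, and is nondecreasing in $k$. The chord argument of Lemma~\ref{lem:hedge} gives
\[
\max_jS_j\le\E\,\Lambda_n+\sum_{j<n}\Gamma_{n-j}\bigl(\max_{i\le j}S_i-S_j\bigr)\,s_{j+1}.
\]
Reversing the first $j$ steps turns the $j$-th coefficient into $c_j=\Gamma_{n-j}(-\min_{i\le j}S_i)$ and preserves the expectation of the $j$-th term. The $c_j$ are nonincreasing, so they define a rule $\tau$ as in \S\ref{sec:general}, and $\E\,S_\tau=\sum_{j<n}\E[c_js_{j+1}]$. For the mean-zero walk itself, every rule has $\E\,S_\tau=0$.
\end{proof}

\subsection{Evaluating the optimal ratio}

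\begin{fact}[see \cite{Spitzer}]\label{fact:spitzer}
Let $S_k$ be a random walk with bounded i.i.d.\ steps and $S_0=0$, and let $S_k^*=\max_{j\le k}S_j$. Then $\E\,S_n^*=\sum_{k=1}^n\E\,S_k^+/k$, and as power series in $\theta$,
\[
\sum_{k\ge0}\theta^k\,\E\exp(S_k^*)=\exp\Bigl(\sum_{k\ge1}\frac{\theta^k}k\,\E\exp(S_k^+)\Bigr).
\]
\end{fact}

Let $g_k=\E\max\{1,q_k\}=\sum_{i=0}^k\binom kip^i(1-p)^{k-i}\max\{1,\alpha^i\beta^{i-k}\}$. Note that $g_k\le2$.

\begin{theorem}\label{thm:value}
\leavevmode
\begin{enumerate}
\item $r_0=1$, and $n\,r_n=\sum_{k=1}^ng_k\,r_{n-k}$.
\item For $n\ge2$, $r_n$ is strictly smaller than the static ratio \eqref{eq:bal}.
\item $r_n\le1+\delta\sqrt n+\delta^2n/2$, where $\delta=\frac12\ln(\alpha\beta)$.
\item If $\alpha=\beta$, then
\[
r_n=1+\frac{\alpha-1}{\alpha+1}\sum_{k=0}^{n-1}\omega_k,
\]
where $\omega_k$ is the probability that a $\pm1$ walk from $0$ with upward probability $\frac{\alpha}{\alpha+1}$ stays nonnegative for $k$ steps. The $\omega_k$ are nonincreasing and tend to $1-1/\alpha$.
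\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_k=\ln q_k$. Let $\E'$ denote expectation when the $\xi_i$ are independent and equal $\alpha$ with probability $p\alpha$ and $1/\beta$ otherwise. Then $\E[q_kX]=\E'X$ for every function $X$ of $\xi_1,\ldots,\xi_k$.

Statement 1. By Fact~\ref{fact:spitzer},
\begin{equation}\label{eq:gf}
\sum_{k\ge0}r_k\theta^k=\exp\Bigl(\sum_{k\ge1}g_k\theta^k/k\Bigr)\qquad(|\theta|<1).
\end{equation}
Differentiate and compare coefficients.

Statement 2. The maximum can grow only on a return $\alpha$, so
\begin{equation}\label{eq:incr}
r_{k+1}-r_k=p\,\E(\alpha q_k-Z_k)^+\le p(\alpha-1)=\frac{(\alpha-1)(\beta-1)}{\alpha\beta-1}.
\end{equation}
The inequality is strict for $k\ge1$, because $Z_k>q_k$ with positive probability.

Statement 3. If $Z_{k+1}>Z_k$, then $Z_{k+1}=q_{k+1}$. Since $1-1/t\le\ln t$, we get $Z_{k+1}-Z_k\le q_{k+1}(\ln Z_{k+1}-\ln Z_k)$. Summing and using Fact~\ref{fact:spitzer},
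\[
r_n\le1+\E'\ln Z_n=1+\sum_{k=1}^n\E'S_k^+/k .
\]
The step $\ln\xi_1$ lies in an interval of length $2\delta$, so its variance is at most $\delta^2$. Let $\mu=\E'\ln\xi_1$. Hoeffding's lemma \cite{Hoeffding} gives $1=\E'[1/\xi_1]\le\exp(-\mu+\delta^2/2)$, so $\mu\le\delta^2/2$. Hence
\[
\E'S_k^+\le k\delta^2/2+\tfrac12\,\E'|S_k-k\mu|\le k\delta^2/2+\delta\sqrt k/2 .
\]
Finally, $\sum_{k\le n}k^{-1/2}\le2\sqrt n$.

Statement 4. Here $p=1/(\alpha+1)$, and $Z_k/q_k$ is a nonnegative integer power of $\alpha$. So $(\alpha q_k-Z_k)^+=(\alpha-1)\,q_k\,\mathbf 1\{Z_k=q_k\}$. Reversing the $k$ steps shows that $\E'\,\mathbf 1\{Z_k=q_k\}=\omega_k$, and the formula follows from the equality in \eqref{eq:incr}. The limit of $\omega_k$ is given by the gambler's ruin formula.
\end{proof}

\subsection{Comparison with static strategies and with adversarial order}

The dollar averaging strategy $\DA$ spends $1/(n+1)$ on each day. It is shown in \cite{CKLW} that $\DA$ and $\BAL$ both attain their worst-case ratios on an input whose returns all equal $\alpha$ or all equal $1/\beta$. Shuffling does not change such an input, so both strategies keep their worst-case ratios in random order. Figure~\ref{fig:taipei} compares these ratios with the bound in Theorem~\ref{thm:value}(3).

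\begin{figure}[ht]
\centering
\begin{tabular}{|c|c|c|c|}\hline
Trading days $n+1$ & $\DA$ & $\BAL$ & $\REV_n$\\ \hline
20 & 1.83 & 1.665 & $\le1.36$\\ \hline
100 & 7.00 & 4.465 & $\le1.95$\\ \hline
250 & 17.50 & 9.715 & $\le2.72$\\ \hline
\end{tabular}
\caption{Competitive ratios in random order for $\alpha=1/0.93$ and $\beta=1.07$.}
\label{fig:taipei}
\end{figure}

Under the usual scaling $\alpha=\beta=\exp(\sigma/\sqrt n)$, we have $r_n\le1+\sigma+\sigma^2/2$ for all $n$. The next lemma shows that in adversarial order, even dynamic algorithms have ratio $\Omega(\sqrt n)$ for fixed $\sigma>0$. We make no attempt to optimize the constant.

\begin{lemma}
Let $\alpha=\beta=\exp(\delta)$ and $L=\lceil1/\delta\rceil$. In adversarial order, every buy-and-hold algorithm has ratio at least $1+\frac14\lfloor n/(3L)\rfloor$.
\end{lemma}
\begin{proof}
Let $A=\alpha^L\ge\exp(1)$. We use a random input made of $k=\lfloor n/(3L)\rfloor$ independent blocks of $3L$ returns, followed by returns equal to $1$. A block starts with $L$ returns $1/\alpha$. Its other $2L$ returns all equal $\alpha$ with probability $1/(A+1)$, and all equal $1$ otherwise. The rates at the ends of the blocks form the process $q_j$ for the bounds $A$ and $1/A$. By Theorem~\ref{thm:value}(4),
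\[
\E\,\OPT\ge1+k\,\frac{(A-1)^2}{A(A+1)}\ge1+\frac k4 .
\]
The martingale $\E[e_n\mid x_1,\ldots,x_j]$ equals the opening rate of the current block during the first $L$ returns of the block, and equals its closing rate during the others. So it is always at least $e_j$. By optional stopping, $\E\,e_\tau\le1$ for every stopping rule $\tau$. Hence $\E\,\ALG\le1$ for every buy-and-hold algorithm $\ALG$.
\end{proof}

\section{Cash streams with an uncertain end}\label{sec:stream}

Let the last day be a random integer $T\ge0$ with a known distribution. We assume that its {\it hazard rate} $\Pr(T=j\mid T\ge j)$ is nondecreasing in $j$, as is done for other stopping problems in \cite{Alijani}. The investor learns the value of $T$ only at the start of day $T$, and she must then spend all her cash. The returns lie in $[1/\beta,\alpha]$, are independent of $T$, and form an exchangeable sequence, which is infinite if $T$ is unbounded.

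A {\it cash stream} is a bounded sequence $w_0,w_1,\ldots\ge0$, fixed in advance. The investor receives $w_i$ dollars on day $i$ if $i\le T$, and she cannot borrow. The offline accumulation is $\OPT=\sum_{i\le T}w_i\max_{i\le j\le T}e_j$. An algorithm is $\rho$-competitive for the stream if $\E\,\OPT\le\rho\,\E\,\ALG$ for all return distributions as above.

\begin{theorem}\label{thm:stream}
Under these assumptions, let $\bar r=\E\,r_T$.
\begin{enumerate}
\item There is a buy-and-hold algorithm that learns each $w_i$ only on day $i$ and is $\bar r$-competitive for every stream.
\item No algorithm has a smaller ratio for the stream $1,0,0,\ldots$.
\item If $\Pr(T\ge j)=\theta^j$ with $0<\theta<1$, then no algorithm has a smaller ratio for any nonzero stream, even one known in advance. In this case $\bar r=\exp\bigl(\sum_{k\ge1}(g_k-1)\theta^k/k\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
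When $\Pr(T\ge j)>0$, let $T_j$ be distributed as $T-j$ given $T\ge j$. By the hazard assumption, $T_j$ is stochastically nonincreasing in $j$, and each $T_j$ has a nondecreasing hazard rate and a finite mean. Since $r_k$ is nondecreasing and at most $k+1$, we have $\E\,r_{T_j}\le\bar r<\infty$.

Statement 1. First consider one dollar received on day $0$. If day $j$ is not the last, keep the balance
\[
c_j=\frac1{\bar r}\sum_{k\ge0}\Pr(T_{j+1}=k)\,\Delta_{k+1}(P_j).
\]
By \eqref{eq:delta}, these balances are nonnegative and nonincreasing, and $c_0\le\E\,r_{T_1}/\bar r\le1$. For fixed returns, the balance after day $j$, averaged over $T$, is
\[
\Pr(T>j)\,c_j=\sum_{t>j}\lambda_t\,\frac{\Delta_{t-j}(P_j)}{r_t},
\qquad\text{where }\lambda_t=\frac{\Pr(T=t)\,r_t}{\bar r}.
\]
This is the mixture of the balances of the algorithms $\REV_t$ with the probabilities $\lambda_t$, where $\REV_0$ spends everything at once. The amounts spent on each day are mixed in the same way. By Theorem~\ref{thm:main},
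\[
\bar r\,\E\,\ALG=\sum_t\Pr(T=t)\,r_t\,\E\,\REV_t\ge\E\max_{j\le T}e_j .
\]
For a general stream, start a separate copy of this algorithm for each $w_i$, using the horizon $T_i$ and the rates $e_j/e_i$. Given $x_1,\ldots,x_i$ and $T\ge i$, the later returns are exchangeable and independent of $T$. So this copy has ratio at most $\E\,r_{T_i}\le\bar r$ against the $i$-th term of $\OPT$. Sum over $i$.

Statements 2 and 3. Take the returns $\xi_1,\xi_2,\ldots$. Value the investor's holdings on day $j$ as her shares plus $e_j$ times her cash. Trading does not change this value, and a daily return changes it by an amount of mean zero. By monotone convergence, $\E\,\ALG\le\sum_iw_i\Pr(T\ge i)$. On the other hand, $\E\,\OPT=\sum_iw_i\Pr(T\ge i)\,\E\,r_{T_i}$. In both statements, $T_i$ is distributed as $T$ whenever $w_i>0$, so the ratio is at least $\bar r$. The formula for $\bar r$ follows on multiplying \eqref{eq:gf} by $1-\theta$.
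\end{proof}

\section{Adapting to the realized variance}\label{sec:variance}

In this section $\alpha=\beta=\exp(\delta)$ with $\delta\le1/32$, and $\gamma=\delta^{1/5}\le1/2$. Let $s_j=\ln x_j$ and $S_j=\ln e_j$. The {\it realized variance} $V=\sum_{j=1}^ns_j^2$ does not depend on the order of the returns. It may be far below its upper limit $\delta^2n$.

Let $W$ be a standard Brownian motion, and let $M_v=\max_{t\le v}(W_t-t/2)$. Let $N$ and $\varphi$ be the standard normal distribution function and density. The Black--Scholes price of the lookback option with total variance $v$ is \cite{GSG}
\[
R(v)=\E\exp(M_v)=\Bigl(2+\frac v2\Bigr)N\Bigl(\frac{\sqrt v}2\Bigr)+\sqrt v\,\varphi\Bigl(\frac{\sqrt v}2\Bigr).
\]

\begin{theorem}\label{thm:variance}
\leavevmode
\begin{enumerate}
\item There is a deterministic buy-and-hold algorithm $\UNI$, depending only on $n$ and $\delta$, with the following property. For each $\bar V>0$ there are $K,\delta_0>0$ such that for all $\delta\le\delta_0$, all $n$, and all $\vec x\in[1/\beta,\alpha]^n$ with realized variance $V\le\bar V$,
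\[
\E_\pi\,\OPT(\vec x_\pi)\le(1+K\delta^{1/5})\,R(V)\;\E_\pi\,\UNI(\vec x_\pi).
\]
\item Fix $V>0$, and let $\delta=\sqrt{V/n}$ with $n\to\infty$. Every online algorithm, even one that knows $V$, has random-order ratio at least $R(V)-o(1)$ on some input with realized variance $V$.
\end{enumerate}
\end{theorem}

We first reverse the Black--Scholes hedge for a given variance budget, and then show how to learn the budget. Hedging against an adversary with a variance budget goes back to \cite{DKM}; see also \cite{AFW}. Below, $C$ denotes absolute constants.

\subsection{A known variance budget}

For $v,t>0$, let $U(v,t)=\E\max\{1,t\exp(M_v)\}$. Subscripts on $U$ denote partial derivatives. By the reflection principle, for $z\ge0$,
\[
\Pr(M_v>z)=N(-z_+)+\exp(-z)N(-z_-),\qquad z_\pm=\frac{z\pm v/2}{\sqrt v}.
\]
So $M_v$ has the density $f_v(z)=2\varphi(z_+)/\sqrt v+\exp(-z)N(-z_-)$. For $v\ge\gamma^2$ and $z\ge0$, this formula gives
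\begin{equation}\label{eq:fbounds}
0\le f_v(z)\le2/\gamma^2,\qquad|f_v'(z)|\le3/\gamma^2 .
\end{equation}
The derivative $U_t(v,t)=\E[\exp(M_v);\,\exp(M_v)>1/t]$ is continuous, nondecreasing in $v$ and $t$, and at most $R(v)$. Moreover,
\begin{equation}\label{eq:pde}
\begin{aligned}
t^2U_{tt}&=f_v(-\ln t),&\quad U_v&=\tfrac12f_v(-\ln t)&\quad&\text{for }t<1,\\
U_{tt}&=0,& U_v&=\tfrac12\,t\,f_v(0)&&\text{for }t>1.
\end{aligned}
\end{equation}
To obtain $U_v$ for $t\le1$, write $U=1+t\int_{-\ln t}^\infty\exp(z)\Pr(M_v>z)\,dz$ and use $\partial_v\Pr(M_v>z)=zv^{-3/2}\varphi(z_+)$ and $\exp(z)\varphi(z_+)=\varphi(z_-)$. For $t\ge1$, use $U=tR(v)$. In particular,
\begin{equation}\label{eq:Rprime}
0\le R'(v)=\tfrac12f_v(0)\le\tfrac12+v^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $v\ge\gamma^2$, $0<t\le1$, $|s|\le1$, and $t'=t\exp(s)$. Then
\[
U(v,t')\le U(v+s^2,t)+U_t(v+s^2,t)\,(t'-t)+C|s|^3/\gamma^2 .
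\]
\end{lemma}
\begin{proof}
Let $z=-\ln t$. By \eqref{eq:pde} and the mean value theorem, there is $v^*\in[v,v+s^2]$ with
\begin{equation}\label{eq:time}
U(v,t)=U(v+s^2,t)-\tfrac12s^2f_{v^*}(z).
\end{equation}
By \eqref{eq:fbounds} and \eqref{eq:pde}, between $t$ and $t'$ we have $U_{tt}(v^*,\cdot)\le t^{-2}\exp(2|s|)\,(f_{v^*}(z)+3|s|/\gamma^2)$. Taylor's formula with integral remainder and \eqref{eq:fbounds} then give
\begin{equation}\label{eq:space}
U(v^*,t')-U(v^*,t)\le U_t(v^*,t)(t'-t)+\tfrac12s^2f_{v^*}(z)+C|s|^3/\gamma^2 .
\end{equation}
Again by \eqref{eq:fbounds} and \eqref{eq:pde}, $|U_{tv}(\cdot,y)|\le3/(\gamma^2y)$ for $0<y\le3$ with $y\ne1$. So for $y$ between $t$ and $t'$, the function $U_t(\cdot,y)$ varies by at most $3s^2/(\gamma^2y)$ on $[v,v+s^2]$. By continuity this includes $y=1$. We may therefore replace $v^*$ by $v$ on the left side of \eqref{eq:space}, and $U_t(v^*,t)$ by $U_t(v+s^2,t)$ on the right side, at a cost of $C|s|^3/\gamma^2$. Adding \eqref{eq:time} completes the proof.
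\end{proof}

For a {\it budget} $w\ge\gamma^2$, let $v_j=\max\{\gamma^2,\,w-\sum_{i\le j}s_i^2\}$. Let $\BS_w$ be the algorithm with balances $U_t(v_j,1/P_j)/R(w)$. Both $v_j$ and $1/P_j$ are nonincreasing in $j$, so $\BS_w$ is a buy-and-hold algorithm on every input.

\begin{lemma}\label{lem:budget}
If $\vec x$ has realized variance $V\le w-\gamma^2$, then
\[
(1-C\gamma^3V)\,\E_\pi\,\OPT(\vec x_\pi)\le R(w)\,\E_\pi\,\BS_w(\vec x_\pi).
\]
\end{lemma}
\begin{proof}
Fix any order of the returns. Then $v_j=v_{j+1}+s_{j+1}^2$ for all $j<n$. Let $Y_j=\max_{i\le j}e_i$ and $\Psi_j=Y_j\,U(v_j,e_j/Y_j)$, so that $\Psi_0=R(w)$ and $\Psi_n\ge\OPT$. Since $M_v\ge0$, we also have $\Psi_{j+1}=Y_j\,U(v_{j+1},e_{j+1}/Y_j)$. By Lemma~\ref{lem:step},
\[
\Psi_{j+1}\le\Psi_j+U_t(v_j,e_j/Y_j)(e_{j+1}-e_j)+C\,Y_j\,|s_{j+1}|^3/\gamma^2 .
\]
The error terms sum to at most $C\,\OPT\,\delta V/\gamma^2=C\gamma^3V\OPT$. Hence $(1-C\gamma^3V)\,\OPT\le R(w)\,\ALG$, where $\ALG$ is the two-way algorithm with balances $U_t(v_j,e_j/Y_j)/R(w)$. Reversing the first $j$ returns preserves $v_j$ and changes $e_j/Y_j$ into $1/P_j$. Thus $\ALG^\rev=\BS_w$, and Lemma~\ref{lem:reverse} applies.
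\end{proof}

\subsection{Learning the budget}

The algorithm $\UNI$ is as follows. If $n<\gamma^{-4}$, it spends everything on day $0$. Otherwise let $m=\lceil\gamma^4n\rceil$, so that $\gamma^4n\le m\le2\gamma^4n\le n/2$.
\begin{enumerate}
\item If $S_j<-\gamma$ on some day $j\le m$, spend everything on the first such day.
\item Otherwise, keep the dollar until day $m$. Then run $\BS_w$ on the remaining returns, with $w=\hat V+2\gamma^2$ and $\hat V=\frac nm\sum_{i\le m}s_i^2$.
\end{enumerate}
Step 1 protects the investor from a strong trend while she estimates the variance.

Assume $n\ge\gamma^{-4}$, and let the returns be a fixed $\vec x$ in random order. Let $b=S_n$, which is not random, and let $X_j=S_j-jb/n$. Define the events
\[
G_1=\Bigl\{\max_{j\le m}|X_j|\le\frac\gamma2\ \text{ and }\ |\hat V-V|\le\gamma^2\Bigr\},\qquad
G_2=\Bigl\{X_j\le\frac{\gamma j}{2m}\ \text{ for }m\le j\le n\Bigr\},
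\]
and let $B$ be the complement of $G_1\cap G_2$.

\begin{fact}[see {\cite[Theorem 4]{Hoeffding}}]\label{fact:hoeffding}
For a continuous convex function $\psi$, the expectation of $\psi$ at the sum of $k$ draws without replacement from a finite population is at most its expectation at the sum of $k$ draws with replacement.
\end{fact}

\begin{lemma}\label{lem:bad}
$\E[\OPT;B]\le C\gamma\sqrt V\exp(4V)\,\E\,\OPT$.
\end{lemma}
\begin{proof}
The variable $X_j$ is the sum of $j$ draws without replacement from a population with mean $0$, variance at most $V/n$, and entries of absolute value at most $2\delta$. Consequently $\tilde X_j=nX_j/(n-j)$ is a martingale for $j<n$, and $X_j/j$ is a reverse martingale for $j\ge1$. Also, $\E\,X_m^2\le mV/n\le2\gamma^4V$ by Fact~\ref{fact:hoeffding}. Doob's maximal inequality gives
\[
\Pr\Bigl(\max_{j\le m}|X_j|>\frac\gamma2\Bigr)\le\frac{4\,\E\,\tilde X_m^2}{\gamma^2}\le32\gamma^2V,
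\qquad
1-\Pr(G_2)\le\frac{4\,\E\,X_m^2}{\gamma^2}\le8\gamma^2V .
\]
The estimate $\hat V$ has mean $V$ and variance at most $\frac nm\sum_{i\le n}s_i^4\le\gamma^{-4}\delta^2V=\gamma^6V$. With Chebyshev's inequality, we obtain $\Pr(B)\le41\gamma^2V$.

Next let $\ell=\lfloor n/2\rfloor$, and note that $2\tilde X_\ell=\lambda X_\ell$ with $0<\lambda\le4$. Apply Doob's $L^2$ inequality to the submartingale $\exp(\tilde X_j)$, and then use Fact~\ref{fact:hoeffding} and the bound $\exp(t)\le1+t+t^2$ for $|t|\le1$. This gives
\[
\E\exp\bigl(2\max_{0\le j\le\ell}X_j\bigr)\le4\,\E\exp(\lambda X_\ell)\le4(1+16V/n)^\ell\le4\exp(8V).
\]
For $j\ge n-\ell$, the variable $-X_j$ is the sum of the last $n-j$ draws, so the same bound holds for the maximum over these $j$. Thus $X^*=\max_jX_j$ satisfies $\E\exp(2X^*)\le8\exp(8V)$.

Finally, $\exp(b^+)\le\OPT\le\exp(b^++X^*)$. By the Cauchy--Schwarz inequality,
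\[
\E[\OPT;B]\le\exp(b^+)\sqrt{8\exp(8V)\Pr(B)}\le C\gamma\sqrt V\exp(4V)\,\E\,\OPT .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Statement 1. If $n<\gamma^{-4}$, then $\OPT\le\exp(n\delta)\le\exp(\gamma)$, while $\UNI=1$ and $R(V)\ge1$. So assume $n\ge\gamma^{-4}$. The constants in $O(\cdot)$ below depend only on $\bar V$, and $\delta$ is small in terms of $\bar V$. Let $F$ be the event that the dollar is spent in Step 1.

On $F\cap G_1\cap G_2$, some $j\le m$ has $jb/n=S_j-X_j<-\gamma/2$. Hence $b/n<-\gamma/(2m)$. It follows that $S_j\le\gamma/2$ for $j\le m$ and $S_j\le0$ for $j\ge m$. So $\OPT\le\exp(\gamma/2)$, whereas $\UNI\ge\exp(-\gamma-\delta)$. Therefore
\begin{equation}\label{eq:early}
\E[\OPT;F\cap G_1\cap G_2]\le\exp(3\gamma)\,\E[\UNI;F].
\end{equation}

On $F^c\cap G_1$, we have $S_j-S_m\le2\gamma$ for all $j\le m$. Indeed, if $b\ge0$, then $S_j-S_m\le X_j-X_m\le\gamma$. If $b<0$, then $S_j\le\gamma/2$ and $S_m\ge-\gamma$. Thus $\OPT\le\exp(2\gamma)\max_{j\ge m}e_j$. On this event we also have $V+\gamma^2\le w\le V+3\gamma^2$, so $R(w)\le(1+O(\gamma))R(V)$ by \eqref{eq:Rprime}.

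The event $F^c\cap G_1$ and the budget $w$ are determined by the first $m$ returns. Given those, the other returns are in uniformly random order and have realized variance at most $V$. Applying Lemma~\ref{lem:budget} conditionally, with all rates divided by $e_m$, we get
\begin{equation}\label{eq:late}
\E[\OPT;F^c\cap G_1]\le(1+O(\gamma))\,R(V)\,\E[\UNI;F^c].
\end{equation}
Adding \eqref{eq:early}, \eqref{eq:late}, and Lemma~\ref{lem:bad} yields $(1-O(\gamma))\,\E\,\OPT\le(1+O(\gamma))\,R(V)\,\E\,\UNI$, which proves the statement.

Statement 2. Every input in $\{1/\beta,\alpha\}^n$ has realized variance $V$. By Lemma~\ref{lem:lower}, every algorithm has random-order ratio at least $r_n$ on one of these inputs. The steps $\ln\xi_i=\pm\delta$ have mean $-\delta^2/2+O(\delta^4)$ and variance $\delta^2+O(\delta^4)$. By the invariance principle, $Z_n$ converges in distribution to $\exp(M_V)$. By Fatou's lemma, $\liminf r_n\ge R(V)$.
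\end{proof}

\section{Open problems}\label{sec:open}

We have determined the optimal buy-and-hold ratio for bounded daily returns in random order, and shown that it coincides with a binomial option price. Three questions seem natural.

The first concerns dependence. Real returns show volatility clustering and are not exchangeable. Lemma~\ref{lem:reverse} uses only one permutation for each day, and it would be useful to know how much of the guarantee survives for, say, reversible Markov returns with a given mixing time.

The second concerns cash streams. Theorem~\ref{thm:stream} is exact for the worst stream, and for every stream when the end is geometric. We do not know the optimal ratio for a given stream, such as one dollar a day, with a fixed last day.

The third concerns the criterion. We have compared expected accumulations. One could instead maximize the worst case of $\E_\pi[\ALG(\vec x_\pi)/\OPT(\vec x_\pi)]$. The weight $1/\OPT$ is not preserved by reversing the first $j$ returns, so Lemma~\ref{lem:reverse} does not apply to that problem.

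\begin{thebibliography}{99}
\small

\bibitem{AFW} J.~Abernethy, R.~M. Frongillo, and A.~Wibisono, {\it Minimax option pricing meets Black--Scholes in the limit}, in Proc. 44th ACM Symposium on Theory of Computing, 2012.

\bibitem{Alijani} R.~Alijani, S.~Banerjee, S.~Gollapudi, K.~Munagala, and K.~Wang, {\it Predict and match: Prophet inequalities with uncertain supply}, Proc. ACM Meas. Anal. Comput. Syst., 4 (2020).

\bibitem{Allaart} P.~C. Allaart, {\it A general ``bang-bang'' principle for predicting the maximum of a random walk}, J. Appl. Probab., 47 (2010); arXiv:0910.0545.

\bibitem{Interval} P.~Bernhard {\it et al.}, {\it The Interval Market Model in Mathematical Finance}, Birkh\"auser, 2013.

\bibitem{CKLW} G.-H. Chen, M.-Y. Kao, Y.-D. Lyuu, and H.-K. Wong, {\it Optimal buy-and-hold strategies for financial markets with bounded daily returns}, SIAM J. Comput., 31 (2001), pp.~447--459; arXiv:cs/0011018.

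\bibitem{Trading} J.~Correa, A.~Cristi, P.~D\"utting, M.~Hajiaghayi, J.~Olkowski, and K.~Schewior, {\it Trading prophets}, arXiv:2305.15566, 2023.

\bibitem{CRR} J.~C. Cox, S.~A. Ross, and M.~Rubinstein, {\it Option pricing: A simplified approach}, J. Financial Economics, 7 (1979), pp.~229--263.

\bibitem{Dawid} A.~P. Dawid, S.~de Rooij, P.~Gr\"unwald, W.~M. Koolen, G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk, {\it Probability-free pricing of adjusted American lookbacks}, arXiv:1108.4113, 2011.

\bibitem{DKM} P.~DeMarzo, I.~Kremer, and Y.~Mansour, {\it Online trading algorithms and robust option pricing}, in Proc. 38th ACM Symposium on Theory of Computing, 2006.

\bibitem{DS} A.~Dumitrescu and A.~Sagdeev, {\it A stopping game on zero-sum sequences}, arXiv:2411.13206, 2024.

\bibitem{dTP} J.~du Toit and G.~Peskir, {\it Selling a stock at the ultimate maximum}, Ann. Appl. Probab., 19 (2009), pp.~983--1014.

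\bibitem{EFKT} R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin, {\it Optimal search and one-way trading online algorithms}, Algorithmica, 30 (2001), pp.~101--139.

\bibitem{Feller} W.~Feller, {\it An Introduction to Probability Theory and Its Applications, Vol.~II}, 2nd ed., Wiley, 1971.

\bibitem{Fung} S.~P.~Y. Fung, {\it Optimal online two-way trading with bounded number of transactions}, arXiv:1706.05320, 2017.

\bibitem{GSG} M.~B. Goldman, H.~B. Sosin, and M.~A. Gatto, {\it Path dependent options: ``Buy at the low, sell at the high''}, J. Finance, 34 (1979), pp.~1111--1127.

\bibitem{HK} T.~P. Hill and R.~P. Kertz, {\it Stop rule inequalities for uniformly bounded sequences of random variables}, Trans. Amer. Math. Soc., 278 (1983), pp.~197--207.

\bibitem{Hoeffding} W.~Hoeffding, {\it Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.

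\bibitem{KLN} P.~Kleer, J.~van Leeuwaarden, and D.~Noordenbos, {\it Sample-based prophet inequalities for random walks}, arXiv:2609.26017, 2026.

\bibitem{LPS} J.~Lorenz, K.~Panagiotou, and A.~Steger, {\it Optimal algorithms for $k$-search with application in option pricing}, Algorithmica, 55 (2009), pp.~311--328.

\bibitem{OC} E.~Ordentlich and T.~M. Cover, {\it The cost of achieving the best portfolio in hindsight}, Math. Oper. Res., 23 (1998), pp.~960--982.

\bibitem{Rusch} L.~R\"uschendorf, {\it On upper and lower prices in discrete-time models}, Proc. Steklov Inst. Math., 237 (2002).

\bibitem{SKS} P.~Schroeder, I.~Kacem, and G.~Schmidt, {\it Optimal online algorithms for the portfolio selection problem, bi-directional trading and -search with interrelated prices}, RAIRO Oper. Res., 53 (2019), pp.~559--576.

\bibitem{SXZ} A.~Shiryaev, Z.~Xu, and X.~Y. Zhou, {\it Thou shalt buy and hold}, Quant. Finance, 8 (2008), pp.~765--776.

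\bibitem{Spitzer} F.~Spitzer, {\it A combinatorial lemma and its application to probability theory}, Trans. Amer. Math. Soc., 82 (1956), pp.~323--339.

\bibitem{ZXZD} W.~Zhang, Y.~Xu, F.~Zheng, and Y.~Dong, {\it Optimal algorithms for online time series search and one-way trading with interrelated prices}, J. Comb. Optim., 23 (2012), pp.~159--166.

\end{thebibliography}
\end{document}
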